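# A Short Proof of the Bound for Gaussian Additive Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan, Qian and Zheng stated that adding a scaled product $UV^T$ of two independent $n\times r$ Gaussian matrices to a real $n\times n$ matrix $A$ of norm one and numerical nullity $r$ is likely to produce a condition number of order $\sigma_1(A)/\sigma_{n-r}(A)$. We give a short, self-contained proof, with an explicit factor depending on the dimensions and on the Gaussian parameters. The known proofs invert the sum blockwise when $A$ has rank exactly $n-r$ and then perturb $A$. We use neither step. One identity and three vector inequalities reduce the problem to two $r\times r$ Gaussian matrices, for every $A$ of rank at least $n-r$. The same argument improves the exponent of the tail bound from $1/2$ to any number below one.

**Key Words:** Additive preconditioning, Condition number, Gaussian random matrices, Numerical nullity

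## 1 Introduction

### 1.1 Preconditioning of matrices with a small numerical nullity

Let $A$ be a real $n\times n$ matrix with $\|A\|=1$, let $0<r<n$, and suppose that $s=\sigma_{n-r}(A)>0$. The $r$ remaining singular values may be tiny or zero. Additive preprocessing replaces $A$ by
$$C=A+UV^T,$$
where $U$ and $V$ are independent $n\times r$ matrices with independent Gaussian entries of mean $\mu$ and variance $\sigma^2>0$.

The main theorem of Pan, Qian and Zheng [PQZ11, Corollaries 4.1–4.3] makes two claims. First, $C$ is nonsingular with probability one. Second, for $\mu=0$ and $\sigma=1/(2\sqrt r)$, the condition number $\kappa(C)$ is likely to have order at most $1/s$, and an excess $z^2$ has probability $O(1/z)$. These claims concern matrices of rank $n-r$ as well as nonsingular matrices of numerical rank $n-r$.

We prove both claims for every $A$ as above. For those values of $\mu$ and $\sigma$ we obtain
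$$\mathbb P\{\kappa(C)\ge z^2/s\}\le 405\,n/z\qquad\text{for all } z>0. \tag{1.1}$$
The constant in $O(1/z)$ is unspecified in [PQZ11], and it must depend on $n$ (see Remark 5.1). More generally, for all $\mu$, all $\sigma>0$ and all $0<p<1$, we bound the $p$th moment of $s\,\kappa(C)$ independently of $A$ (see Theorem 4.2).

### 1.2 The idea of the proof

Fix $V$. On the null space of $V^T$ the matrices $C$ and $A$ coincide, so the image of this space does not depend on $U$. Let $W$ consist of $r$ orthonormal columns orthogonal to that image. Then
$$W^TC=HV^T,$$
where $H$ is an $r\times r$ Gaussian matrix plus a fixed matrix. Hence a small vector $C\mathbf x$ forces $V^T\mathbf x$ to be small, and therefore $A\mathbf x$ as well. Thus $\mathbf x$ lies near the trailing singular space of $A$. On that space $V^T$ acts as a second $r\times r$ Gaussian matrix, and so $\mathbf x$ itself is small.

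### 1.3 Related works

Additive preconditioning was developed by Pan and his coauthors (see [PIMR10], [PQZ11], [PQZ12], [PZ14]). For $\operatorname{rank}A=n-r$, the proof in [PQZ11] writes $C$ as a product of five matrices, inverts its block triangular factors, and applies estimates for randomized matrix products.

The simplest proofs known to us are those of Sifuentes, Gimbutas and Greengard [SGG15, Theorem 3], for the deterministic part, and of Shah and Silwal [SS21, Theorem 3.1]. Both assume rank exactly $n-r$, diagonalize $A$, compute the four blocks of $C^{-1}$, and estimate them. For nonsingular $A$, [SS21, Theorem 4.1] gives a separate and longer argument, whose bound involves $1/\sigma_n(A)$.

To reach numerical rank $n-r$, both [PQZ11] and [SS21, Section 1.2] truncate the SVD of $A$ and perturb the resulting matrix $\tilde C$. Weyl's inequality gives $\sigma_n(C)\ge\sigma_n(\tilde C)-\sigma_{n-r+1}(A)$. For nonsingular $A$ the right-hand side is negative with a fixed positive probability. This step alone therefore gives no tail bound that tends to zero.

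Our proof needs no factorization of $C$, no formula for its inverse, and no perturbation step. It uses two known ideas:

- For $\operatorname{rank}A=n-r$, [SGG15, proof of Theorem 2] bounds $V^T\mathbf x$ and $A\mathbf x$ by multiplying $C\mathbf x$ by a basis of the left null space of $A$. Our change is to let $W$ depend on $V$, which makes this step available for every $A$. In the case of rank $n-r$, our bound (4.2) is essentially the one inside the proof of [SS21, Theorem 3.1].
- Lemma 3.1 is a moment version of a theorem of Sankar, Spielman and Teng [SST06, Theorem 3.3], and we prove it by their method.

### 1.4 Organization of the paper

Section 2 fixes the notation, and Section 3 treats the inverse of a square Gaussian matrix. Section 4 proves the main theorem. These sections invoke no outside estimates for random matrices. Section 5 evaluates the constants, recovers the statements of [PQZ11], and notes some limits of the result.

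## 2 Some definitions and a basic fact

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm. $\sigma_j(M)$ is the $j$th largest singular value of $M$, and $\mathcal N(M)$ is its null space. For $M$ of rank $\rho$ we write $\kappa(M)=\sigma_1(M)/\sigma_\rho(M)$.

A *shifted Gaussian matrix of variance* $\sigma^2>0$ has independent Gaussian entries of variance $\sigma^2$ and arbitrary means. If it has size $n\times r$ and all its means equal $\mu$, we say that it belongs to $\mathcal G_{\mu,\sigma}^{n\times r}$.

**Fact 2.1.** *Let $X$ be a shifted Gaussian matrix of variance $\sigma^2$. Let $L$ and $Q$ be fixed matrices of compatible sizes, with $Q^TQ=I$. Then $L+Q^TX$ is a shifted Gaussian matrix of variance $\sigma^2$.*

*Proof.* Its columns are independent Gaussian vectors with covariance matrix $\sigma^2Q^TQ=\sigma^2I$. □

## 3 The inverse of a shifted Gaussian matrix

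**Lemma 3.1.** *Let $H$ be an $r\times r$ shifted Gaussian matrix of variance $\sigma^2$, let $0<q<1$, and write $\beta=1+\sqrt r/\sigma$. Then $H$ is nonsingular with probability one, and*
$$\mathbb E\,(1+\|H^{-1}\|)^q\le\frac{2\beta^q}{1-q}.$$

*Proof.* The first claim holds because $\det H$ is a nonzero polynomial in the entries.

A Gaussian variable $\gamma$ of variance one and any mean has density below $1/2$, so $\mathbb P\{|\gamma|\le t\}\le t$. Comparison with the uniform distribution on $[0,1]$ gives
$$\mathbb E|\gamma|^{-q}\le\frac1{1-q},\qquad \mathbb E|\gamma|^{q}\ge\frac1{1+q}. \tag{3.1}$$

Let $\mathbf w$ be a unit vector orthogonal to all rows of $H$ except the first. Then $H\mathbf w=\theta\mathbf e_1$, so that $\|H^{-1}\mathbf e_1\|=1/|\theta|$. Given those rows, $\theta$ is Gaussian of variance $\sigma^2$. Hence (3.1) yields
$$\mathbb E\|H^{-1}\mathbf b\|^q\le\frac{\|\mathbf b\|^q}{(1-q)\sigma^q} \tag{3.2}$$
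for $\mathbf b=\mathbf e_1$. By Fact 2.1 we may rotate, and so (3.2) holds for every fixed $\mathbf b$.

Now take $\mathbf b\in\mathcal G_{0,1}^{r\times1}$ independent of $H$. Then $\|H^{-1}\mathbf b\|\ge\|H^{-1}\|\,|\gamma|$, where $\gamma$ is the coordinate of $\mathbf b$ along a leading right singular vector of $H^{-1}$. Given $H$, this coordinate is standard Gaussian. Combining (3.1), (3.2) and $\mathbb E\|\mathbf b\|^q\le r^{q/2}$, we obtain
$$\frac{\mathbb E\|H^{-1}\|^q}{1+q}\le\mathbb E\|H^{-1}\mathbf b\|^q\le\frac{\beta^q}{1-q}.$$
The lemma follows because $(1+t)^q\le1+t^q$ for $t\ge0$ and $\beta\ge1$. □

## 4 Randomized additive preconditioning

Throughout this section $0<r<n$, $A\in\mathbb R^{n\times n}$, $s=\sigma_{n-r}(A)>0$, and $C=A+UV^T$ for $n\times r$ matrices $U$ and $V$. Let $T$ be the $n\times r$ matrix of the last $r$ right singular vectors in a fixed SVD of $A$.

Suppose that $V$ has rank $r$. The space $A\,\mathcal N(V^T)$ has dimension at most $n-r$, so we can choose an $n\times r$ matrix $W$ with orthonormal columns orthogonal to it. The rows of $W^TA$ are orthogonal to $\mathcal N(V^T)$, that is, $W^TA=LV^T$ for an $r\times r$ matrix $L$. The matrices $W$ and $L$ depend only on $A$ and $V$, and the Gram–Schmidt process gives a measurable choice of them. Write
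$$G=V^TT,\qquad H=L+W^TU.$$
Then
$$W^TC=HV^T. \tag{4.1}$$

**Theorem 4.1.** *Suppose that $G$ and $H$ are nonsingular, and write $g=\|G^{-1}\|$ and $h=\|H^{-1}\|$. Then $C$ is nonsingular, and*
$$\|C^{-1}\|\le gh+\frac{(1+g\|V\|)(1+h\|U\|)}{s}. \tag{4.2}$$

*Proof.* Write any vector as $\mathbf x=\mathbf y+T\mathbf a$ with $T^T\mathbf y=\mathbf 0$. The SVD of $A$ shows that $s\|\mathbf y\|\le\|A\mathbf x\|$. Use in turn (4.1), the equation $A\mathbf x=C\mathbf x-UV^T\mathbf x$, and the equation $G\mathbf a=V^T\mathbf x-V^T\mathbf y$ to obtain
$$\begin{aligned}
\|V^T\mathbf x\|&\le h\|C\mathbf x\|,\\
s\|\mathbf y\|\le\|A\mathbf x\|&\le(1+h\|U\|)\,\|C\mathbf x\|,\\
\|\mathbf x\|\le\|\mathbf y\|+\|\mathbf a\|&\le g\|V^T\mathbf x\|+(1+g\|V\|)\,\|\mathbf y\|.
\end{aligned}$$
Substitute the first two bounds into the third. □

**Theorem 4.2.** *Let $U,V\in\mathcal G_{\mu,\sigma}^{n\times r}$ be independent, for any $\mu$ and any $\sigma>0$.*

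*(a) The matrix $C$ is nonsingular with probability one.*

*(b) Suppose also that $\|A\|=1$. For $0<p<1$ write*
$$k=\frac{2p}{1-p},\qquad \nu=\big(\mathbb E(1+\|U\|)^{2k}\big)^{1/(2k)},\qquad\beta=1+\frac{\sqrt r}{\sigma}.$$
*Then*
$$\mathbb E\,\big(s\,\kappa(C)\big)^p\le(2k+2)^{1+p}\,(\nu^4\beta^2)^p. \tag{4.3}$$

The number $\nu$ is finite because $\|U\|$ is at most the sum of the absolute values of the entries of $U$. Thus the right-hand side of (4.3) is finite and does not depend on $A$.

*Proof.* By Fact 2.1, $G^T=T^TV$ is a shifted Gaussian matrix of variance $\sigma^2$. Hence with probability one $G$ is nonsingular and $V$ has rank $r$. Given $V$, the matrices $W$ and $L$ are fixed, so $H$ is also a shifted Gaussian matrix of variance $\sigma^2$. Part (a) follows from Lemma 3.1 and Theorem 4.1.

In part (b) we have $s\le1$ and $\|C\|\le(1+\|U\|)(1+\|V\|)$. Therefore (4.2) implies that
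$$s\,\kappa(C)\le XY,\qquad X=(1+g)(1+h),\qquad Y=(1+\|U\|)^2(1+\|V\|)^2.$$
Put $q=k/(k+1)$. Apply Lemma 3.1 first to $H$, given $V$, and then to $G$. This gives
$$\mathbb EX^q\le(2k+2)^2\beta^{2q}.$$
Also $\mathbb EY^k=\nu^{4k}$, because $U$ and $V$ are independent. Since $p/q=(1+p)/2$ and $p/k=(1-p)/2$, Hölder's inequality yields
$$\mathbb E(XY)^p\le(\mathbb EX^q)^{p/q}\,(\mathbb EY^k)^{p/k}\le(2k+2)^{1+p}\beta^{2p}\nu^{4p}.\qquad\square$$

## 5 Tail bounds and extensions

### 5.1 Explicit tail bounds

By Markov's inequality, (4.3) implies that $\mathbb P\{\kappa(C)\ge t/s\}=O(t^{-p})$ for every $p<1$, uniformly in $A$. For $p=1/2$ we have $k=2$ and $6^{3/2}<15$, so that
$$\mathbb P\{\kappa(C)\ge z^2/s\}\le\frac{15\,\nu^2\beta}{z},\qquad \nu^4=\mathbb E(1+\|U\|)^4,\quad z>0. \tag{5.1}$$
This already gives the rate $O(1/z)$ claimed in [PQZ11].

To evaluate $\nu$ we use a standard bound on the largest singular value [DS01, Theorem II.13]: if $Z\in\mathcal G_{0,1}^{n\times r}$ and $t\ge0$, then
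$$\mathbb P\{\|Z\|\ge\sqrt n+\sqrt r+t\}\le e^{-t^2/2}.$$
The positive part of $\|Z\|-\sqrt n-\sqrt r$ thus has fourth moment at most $\int_0^\infty4t^3e^{-t^2/2}\,dt=8$. By Minkowski's inequality, the number $\nu$ in (5.1) satisfies
$$\nu\le1+|\mu|\sqrt{nr}+\sigma(\sqrt n+\sqrt r+2). \tag{5.2}$$

**Corollary 5.1.** *Let $0<r<n$, $\|A\|=1$ and $s=\sigma_{n-r}(A)>0$. Let $U,V\in\mathcal G_{0,\sigma}^{n\times r}$ be independent, let $C=A+UV^T$, and let $z>0$.*

*(a) If $\sigma=1/(2\sqrt r)$, then (1.1) holds. In particular,*
$$\mathbb P\Big\{\frac{\kappa(C)}{\kappa(A)}\ge2\,\frac{\sigma_1(A)}{\sigma_{n-r}(A)}+z^2\Big\}\le\frac{405\,n}{z}.$$

*(b) If $\sigma=1/\sqrt n$, then $\mathbb P\{\kappa(C)\ge z^2/s\}\le750\sqrt{nr}/z$.*

*Proof.* In case (a), bound (5.2) gives $\nu\le3\sqrt{n/r}$, and $\beta\le3r$. In case (b), it gives $\nu\le5$, and $\beta\le2\sqrt{nr}$. Substitute these bounds into (5.1). The displayed inequality in (a) follows from (1.1) because $\kappa(A)\ge1/s$. □

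Theorem 4.2(a) and Corollary 5.1(a) contain [PQZ11, Corollaries 4.1–4.3], for singular and nonsingular $A$ alike. Bounds (5.1) and (5.2) also cover the other means and variances proposed in [PQZ11, Remark 4.2].

**Remark 5.1.** The bound must depend on $n$. Take $r=1$, $\mu=0$, $\sigma=1/2$ and $A=\operatorname{diag}(I_{n-1},0)$, so that $s=\kappa(A)=1$. A unit vector $\mathbf x$ orthogonal to $V$ satisfies $\|C\mathbf x\|\le1$. Hence $\kappa(C)\ge\|C\|\ge\|U\|\,\|V\|-1$, whereas $\|U\|\,\|V\|/n\to1/4$ in probability. The dimension-free estimate $\|U\|\le1$ in [PQZ11, Section 4] relies on Theorem 2.5 of that paper, where $\min\{m,n\}$ should read $\max\{m,n\}$. We do not claim that the power of $n$ in (1.1) is optimal.

**Remark 5.2.** Theorem 4.2(b) has no analogue for $p=1$. For $n=2$, $r=1$ and $A=\operatorname{diag}(1,0)$ we have $\det C=u_2v_2$. Therefore
$$\kappa(C)=\frac{\|C\|^2}{|\det C|}\ge\frac{(1+u_1v_1)^2}{|u_2v_2|},$$
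and the expectation of the right-hand side is infinite.

**Remark 5.3.** The proof uses the independence of $U$ and $V$. It does not address the variants with $U=aV$ or with structured factors, discussed in [PQZ11, Remarks 4.3 and 4.6].

### 5.2 Dual additive preprocessing

The following corollary quantifies [PQZ11, Remark 4.5].

**Corollary 5.2.** *Let $A$ be a nonsingular $n\times n$ matrix with $\|A^{-1}\|=1$, let $0<r<n$, and let $U,V\in\mathcal G_{\mu,\sigma}^{n\times r}$ be independent. Then $C_-=(A^{-1}+UV^T)^{-1}$ exists with probability one. Bounds (4.3) and (5.1) hold with $C_-$ in place of $C$ and with $s=\sigma_n(A)/\sigma_{r+1}(A)$.*

*Proof.* Apply Theorem 4.2 to $A^{-1}$. We have $\sigma_n(A)=1$ and $\sigma_{n-r}(A^{-1})=1/\sigma_{r+1}(A)$, and inversion preserves the condition number. □

## References

Theorem and section numbers for [SGG15] and [SS21] refer to the arXiv versions.

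[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, Amsterdam, 2001.

[PIMR10] V. Y. Pan, D. Ivolgin, B. Murphy, R. E. Rosholt, Y. Tang, X. Yan, Additive Preconditioning for Matrix Computations, *Linear Algebra and Its Applications*, **432**, 1070–1089, 2010.

[PQZ11] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized and Derandomized Matrix Computations, Tech. Report TR-2011007, Graduate Center, City University of New York, 2011.

[PQZ12] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized Matrix Computations, arXiv:1210.7476, 2012.

[PZ14] V. Y. Pan, L. Zhao, New Studies of Randomized Augmentation and Additive Preprocessing, arXiv:1412.5864, 2014.

[SGG15] J. Sifuentes, Z. Gimbutas, L. Greengard, Randomized Methods for Rank-Deficient Linear Systems, *Electronic Transactions on Numerical Analysis*, **44**, 177–188, 2015. Also arXiv:1401.3068.

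[SS21] R. Shah, S. Silwal, Smoothed Analysis of the Condition Number under Low-Rank Perturbations, in *Proceedings of APPROX/RANDOM 2021*, LIPIcs, Article 40, 2021. Also arXiv:2009.01986.

[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices, *SIAM Journal on Matrix Analysis and Applications*, **28**, **2**, 446–476, 2006.
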